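# Optimal Streaming Large-Margin Classification via a Universal Summary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-efficient classifiers replace past examples by a few representative vectors. We determine how much any such summary can retain in high dimension. We give one deterministic rule that, in a fixed number of passes, stores a number of examples independent of the dimension $d$ and of the stream length. We prove that it simulates every randomized algorithm with the same number of passes and $2^{o(d)}$ bits of memory, on every Euclidean problem governed by small subsets of the data. The order of the data is arbitrary and may change between passes. Consequently, away from a boundary curve, the gap version of each such problem needs either $O(d)$ or $2^{\Omega(d)}$ bits, and the curve is the value of a geometric extremal problem. We then analyze this extremal problem for the maximum margin. If $r$ is the ratio of class diameter to margin, the number of passes needed to separate the data with subexponential memory is $r/\sqrt8$, up to an additive error of $3/2$.

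## 1 Introduction

A learner that reads a long stream of labeled examples must decide what to keep. For linearly separable data, very little memory is needed to predict well. The perceptron [17] and ROMMA [14] keep one vector and make boundedly many mistakes. Ho-Nguyen, Kılınç-Karzan, Nguyen and Shen [13] keep two vectors, the *dual certificates*, one in the convex hull of each class. Their guarantees are translation invariant and are controlled by the ratio $r$ of the larger class diameter to the margin.

Mistake bounds concern each example at the moment it arrives. They do not say whether the final classifier is still correct on the examples that were discarded. The experiments in [13] measure exactly this, through the margin of the final classifier on the whole dataset after one pass and after five. They raise the question of whether a larger or cleverer summary would do better in the worst case.

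The streaming literature treats such questions one problem at a time. Rai, Daumé and Venkatasubramanian [19] and Nathan and Raghvendra [16] train one-pass support vector machines through minimum enclosing balls, and both ask whether better streaming guarantees are possible. Agarwal and Sharathkumar [1] showed that $\sqrt2$ is the best one-pass approximation factor for the diameter, and gave a lower bound of $(1+\sqrt2)/2$ for the enclosing ball. Chan and Pathak [6] obtained an upper bound of $1.22$ for the latter. Giliberti, Hajiaghayi and Monemizadeh [11] recently closed this gap at $2/\sqrt e$. For classification, space lower bounds are known when the margin is of order $d^{-1/2}$ [8], when the required accuracy is high relative to the dimension [5], and for the soft-margin objective [2].

In this paper, we show that a single algorithm is optimal for a whole class of problems, for every fixed number of passes. The class consists of problems about *local* quantities (Definition 2.1), which include margins, diameters and enclosing radii. The algorithm discards an example when it has already stored many similar examples that point in nearly orthogonal directions. We prove three things.

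- **Simulation.** The algorithm stores boundedly many examples. From them one can reproduce the behavior of any randomized algorithm with subexponential memory, on a superset of the data that has essentially the same local quantities (Theorem 4.1).
- **Dichotomy.** Off a boundary curve, every gap problem between local quantities needs either $O(d)$ or $2^{\Omega(d)}$ bits. The curve has a description that involves no algorithms (Theorem 4.2).
- **Thresholds for the margin.** Separating the data with subexponential memory takes between $r/\sqrt8-1$ and $r/\sqrt8+3/2$ passes (Theorem 5.1). For one pass and classifiers without bias, we also compute the boundary curve in closed form (Theorem 5.2).

General theorems of this kind exist in other streaming settings. Examples are the zero-one law for frequency sums [4], the reduction of turnstile algorithms to linear sketches [15], and the sketching dichotomy for constraint satisfaction [7]. We know of none for high-dimensional geometry. Our storage rule is a geometric analogue of a sunflower argument [9]. Our lower bound combines the idea of hiding a point among nearly orthogonal ones [1] with information-theoretic round elimination [20], which was adapted to streams in [12].

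Section 2 sets up the model, and Section 3 presents the algorithm and bounds its storage. Section 4 proves the simulation and dichotomy theorems. Section 5 derives the thresholds for the margin and compares them with earlier guarantees.

## 2 Problem description

All norms are Euclidean, and $\mathbb B^d$ is the unit ball of $\mathbb R^d$. An *example* is a vector $x$ of norm at most one together with a label $y(x)\in\{\pm1\}$. The same vector may occur with both labels. Linear maps act on examples without changing their labels.

An *input* is a finite list $X$ of examples in $\mathbb B^d$, together with $p$ orderings of that list, one for each pass. We also write $X$ for the underlying set. The orderings may differ, as they do in the multi-pass experiments of [13].

A *$p$-pass algorithm with $s$ bits* keeps a state in $\{0,1\}^s$. Its next state is an arbitrary measurable function of the current state, the current example, its position in the stream, and a random string independent of the input. The output is a function of the final state and the random string. Running time is unrestricted.

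An algorithm has *subexponential memory* if it uses $s(d)$ bits on inputs with at most $2^d$ examples in dimension $d$, where $\liminf_d d^{-1}\log s(d)=0$. This includes every algorithm that uses $\mathrm{poly}(d)\,T^{o(1)}$ bits on $T$ examples. Constants in $O(d)$ and $2^{\Omega(d)}$ may depend on the problem, the accuracy and $p$, but never on $d$ or $T$.

For a possibly infinite set $X$ of examples in a Hilbert space, let $X_+$ and $X_-$ be its two classes. Define

$$
\begin{aligned}
D(X)&:=\max\{\operatorname{diam}X_+,\operatorname{diam}X_-\},\\
\gamma(X)&:=\tfrac12\operatorname{dist}(\operatorname{conv}X_+,\operatorname{conv}X_-),\\
\gamma_0(X)&:=\operatorname{dist}\big(0,\operatorname{conv}\{y(x)x:x\in X\}\big).
\end{aligned}
$$

An empty class has diameter $0$, and we set $\gamma(X)=1$ in that case. By convex separation, $\gamma(X)$ is the maximum margin of an affine classifier, and $\gamma_0(X)$ is the maximum margin of a classifier without bias. The ratio studied in [13] is $D(X)/\gamma(X)$.

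**Definition 2.1 (Local quantities).** Write $A\preceq_{k,\varepsilon}B$ if, for all $x_1,\dots,x_k\in A$, there are $x_1',\dots,x_k'\in B$ with the same labels such that

$$|\langle x_i,x_j\rangle-\langle x_i',x_j'\rangle|\le\varepsilon\qquad\text{for all }i,j.$$

A real function $Q$ of sets of examples is *local* if, for every $\eta>0$, there are $k$ and $\varepsilon>0$ such that $A\preceq_{k,\varepsilon}B$ implies $Q(A)\le Q(B)+\eta$.

In words, $A\preceq_{k,\varepsilon}B$ says that every $k$-point configuration in $A$ occurs approximately in $B$. The relation is transitive, with the errors adding. A local quantity is monotone under inclusion and invariant under linear isometries.

**Lemma 2.1.** *The quantities $D$, $-\gamma$ and $-\gamma_0$ are local.*

*Proof of Lemma 2.1.* Suppose $A\preceq_{2k,\varepsilon}B$. Expanding squared distances gives $D(A)^2\le D(B)^2+4\varepsilon$.

For the margin, we may assume that $A$ contains both labels. We sparsify the dual certificates by Maurey's sampling argument [18]. Given $v_\pm\in\operatorname{conv}A_\pm$, draw $k$ independent examples from each class, with means $v_+$ and $v_-$. The expected squared distance between the two sample means is at most $\|v_+-v_-\|^2+2/k$. Fix an outcome that is no worse than this. Replacing its examples by their partners in $B$ adds at most $4\varepsilon$. Hence

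$$4\gamma(B)^2\le4\gamma(A)^2+2/k+4\varepsilon .$$

The same argument with one sample of signed examples applies to $\gamma_0$. $\square$

**Remark 2.1 (Other local quantities).** A monotone quantity is local whenever it is determined, up to any prescribed error, by boundedly many examples and depends continuously on their Gram matrix. By the coresets of [3], this covers the minimum enclosing radius and the Euclidean $q$-center radius for fixed $q$.

## 3 The universal summary algorithm

The algorithm has one integer parameter $m\ge2$, and we write $\delta:=1/m$. It maintains a list $v_1,\dots,v_n$ of examples. Let $P_j$ be the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_j)$, with $P_0=0$. For any orthogonal projection $P$, write $P^\perp:=I-P$.

**Definition 3.1 (Redundancy certificates).** A *$j$-certificate* for an example $x$ is a sequence $u_1,\dots,u_m$ of stored examples with label $y(x)$, repetitions allowed, such that for all $l\ne l'$,

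$$\|P_j(u_l-x)\|\le\delta,\qquad \big|\|u_l\|^2-\|x\|^2\big|\le\delta,\qquad |\langle P_j^\perp u_l,P_j^\perp u_{l'}\rangle|\le\delta .$$

Thus the $u_l$ resemble $x$ on the span of the first $j$ stored examples, and they leave that span in nearly orthogonal directions.

> **Algorithm 1: Universal Summary**
>
> **Input:** number of passes $p$, parameter $m$.
>
> 1. Set $n:=0$ and $n_0:=0$.
> 2. For each pass $a=1,\dots,p$:
>    - For each example $x$ of the pass, discard $x$ if it has a $j$-certificate for some $j$ with $n_{a-1}\le j\le n$. Otherwise, set $n:=n+1$ and $v_n:=x$.
>    - At the end of the pass, set $n_a:=n$.
>
> **Output:** the *summary* $(v_1,\dots,v_n;\ n_1,\dots,n_p)$.

Call an example $x$ *compatible* with the summary if, for each pass $a$, it has a $j$-certificate with $n_{a-1}\le j\le n_a$. Let $j_a(x)$ be the least such $j$. Every input example is compatible. Indeed, a discarded example had a certificate when it arrived, and $m$ copies of a stored example $v_j$ form a $j$-certificate for it.

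**Lemma 3.1.** *Algorithm 1 stores at most $N(m,p)$ examples, where $N(m,p)$ depends neither on the dimension nor on the input.*

*Proof of Lemma 3.1.* For each $j$, partition all possible examples into *$j$-cells*. Two examples in the same cell must have the same label, projections under $P_j$ within distance $\delta$, and squared norms within $\delta$. A $(\delta/2)$-net of the unit ball in the range of $P_j$ shows that $K(j):=2m(1+4m)^j$ cells suffice.

We construct nondecreasing functions $E_0,E_1,\dots$, with $E_\ell(j)\ge j$, that have the following property:

> If $v_{j+1},\dots,v_n$ are stored during a single pass and all satisfy $\|P_j^\perp v_i\|^2<\ell\delta^2$, then $n\le E_\ell(j)$.

Take $E_0(j)=j$. For $\ell\ge1$, scan such a run in order. Call $v_i$ a *leader* if $|\langle P_j^\perp v_i,P_j^\perp u\rangle|\le\delta$ for every earlier leader $u$ in the same $j$-cell. In particular, $v_{j+1}$ is a leader. If a cell had $m+1$ leaders, the first $m$ would form a $j$-certificate for the last, which would then have been discarded. So there are at most $mK(j)$ leaders.

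Suppose that $v_i$ is a leader and $v_{i+1},\dots,v_{i'}$ are not. Each of these later examples $v$ satisfies $|\langle P_j^\perp v,P_j^\perp u\rangle|>\delta$ for some leader $u$ of index at most $i$. The vector $P_j^\perp u$ has norm at most one and lies in the range of $P_i-P_j$. Therefore

$$\|P_i^\perp v\|^2<\|P_j^\perp v\|^2-\delta^2<(\ell-1)\delta^2 .$$

By induction, $i'\le E_{\ell-1}(i)$. We may thus define $E_\ell(j)$ by starting from $j$ and applying the map $i\mapsto E_{\ell-1}(i+1)$ a total of $mK(j)$ times.

For $\ell=m^2+1$ the condition on the norms always holds. Hence $n_a\le E_{m^2+1}(n_{a-1})$ for every pass. $\square$

**Remark 3.1 (Complexity of Algorithm 1).** The algorithm uses only inner products, so it can be run with a kernel. For fixed $m$ and $p$, it takes $O(d)$ arithmetic operations per example. However, our bound on $N(m,p)$ has Ackermann-type growth in $m$. We use the algorithm to locate the limits of streaming computation, and we do not propose it as a practical method.

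## 4 Performance guarantees

The analysis rests on one object, which describes both what the summary leaves undetermined and what an adversary can hide.

**Definition 4.1 (Templates and shadows).** A *$p$-template* is a finite set $H$ of examples in some $\mathbb B^d$, together with orthogonal projections $P_{a,h}$ for $1\le a\le p$ and $h\in H$. Their ranges must be totally ordered by inclusion, with $\operatorname{ran}P_{a,h}\subseteq\operatorname{ran}P_{a',h'}$ whenever $a<a'$. We write $\Pi_a$ for the largest projection with first index $a$, and we set $\Pi_0=0$.

The *shadow* $H^\circ$ consists of the vectors

$$P_{a,h}h+\|P_{a,h}^\perp h\|\,g_{a,h,i},\qquad 1\le a\le p,\quad h\in H,\quad i\in\mathbb N,$$

each with label $y(h)$. Here the $g_{a,h,i}$ are orthonormal and orthogonal to $\mathbb R^d$.

One should think of $\operatorname{ran}P_{a,h}$ as the set of directions known when $h$ arrives in pass $a$. The shadow keeps the known part of $h$ and sends the rest in fresh directions. Any finite set of examples compatible with a summary becomes a template on setting $P_{a,h}:=P_{j_a(h)}$.

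Lemma 4.1 shows that the shadow of such a template adds no new small configurations to the data. Lemma 4.2 shows that, with subexponential memory, no algorithm can tell which examples of a template have been added to its shadow.

**Lemma 4.1.** *Run Algorithm 1 on $X$, and let $H$ be a finite set of compatible examples. Then, for every $k$,*

$$X\cup H^\circ\preceq_{k,\,5k^2\sqrt\delta}X .$$

*Proof of Lemma 4.1.* Take at most $k$ distinct examples $x_i\in X\cup H^\circ$; repeated examples can share a partner. We choose partners $x_i'\in X$ independently at random.

- If $x_i\in X$, put $R_i:=I$ and $x_i':=c_i:=x_i$.
- Otherwise $x_i$ arises from a pair $(a,h)$. Put $R_i:=P_{a,h}$ and $c_i:=R_ih$, and draw $x_i'$ uniformly from a $j_a(h)$-certificate for $h$.

In both cases, $\|R_ix_i'-c_i\|\le\delta$ and $\big|\|x_i'\|^2-\|x_i\|^2\big|\le\delta$.

The Gram matrix of the $m$ residuals in a certificate has operator norm at most $1+(m-1)\delta\le2$. Consequently,

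$$\mathbb E\langle R_i^\perp x_i',v\rangle^2\le2\delta\qquad\text{for every fixed }v\text{ with }\|v\|\le1. \tag{1}$$

For $i\ne j$ we have $\langle x_i,x_j\rangle=\langle c_i,c_j\rangle$, whereas

$$\langle x_i',x_j'\rangle=\langle R_ix_i',R_jx_j'\rangle+\langle R_i^\perp x_i',x_j'\rangle+\langle R_ix_i',R_j^\perp x_j'\rangle .$$

The first term is within $2\delta$ of $\langle c_i,c_j\rangle$. By independence and (1), each of the other two has expected absolute value at most $\sqrt{2\delta}$. So each Gram entry has expected error at most $5\sqrt\delta$. For some choice of partners, the sum of all the errors is at most $5k^2\sqrt\delta$. $\square$

**Lemma 4.2.** *Let $H\subset\mathbb B^d$ be a $p$-template, and let $\varepsilon,\eta\in(0,1)$. There is $c>0$ such that, for all sufficiently large $d'$, one can construct a random linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$ and random inputs $Y_G$ for $G\subseteq H$, each with at most $2^{d'}$ examples, with the following properties.*

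*(a) We have $UG\subseteq Y_G$. With probability at least $1-\eta$, we also have $Y_G\preceq_{k,\varepsilon}G\cup H^\circ$ for all $k$.*

*(b) For every $p$-pass algorithm $\mathcal A$ with at most $2^{cd'}$ bits, the laws of $(U,\mathcal A(Y_G))$ and $(U,\mathcal A(Y_\varnothing))$ are within total variation distance $\eta$.*

*Proof of Lemma 4.2.* **Construction.** Draw $U$ from the rotation-invariant distribution. Let $\mu_{a,h}$ be the conditional law of $Uh$ given the map $UP_{a,h}$. Explicitly, it is the law of

$$UP_{a,h}h+\|P_{a,h}^\perp h\|\,g, \tag{2}$$

where $g$ is a uniform unit vector orthogonal to $\operatorname{ran}(UP_{a,h})$. All samples below are independent given $U$.

We build lists $Z_p,Z_{p-1},\dots,Z_0$, and we write $T_a$ for the length of $Z_a$. Each entry has a *source* $h\in H$ and carries its label. The list $Z_p$ has one entry for each $h$. This entry is $Uh$ if $h\in G$, and a sample from $\mu_{p,h}$ otherwise.

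To obtain $Z_{a-1}$, replace each entry $z$ of $Z_a$ by a *block* of

$$M_a:=\big\lceil 2^{cd'}(2pT_a/\eta)^2\big\rceil$$

entries with the same source $h$. The block has $z$ at a uniformly random position and fresh samples from $\mu_{a,h}$ elsewhere. We set $Y_G:=Z_0$.

In pass $a$, the sources are presented in increasing order of $P_{a,h}$, with ties broken in a fixed way. The entries of one source appear consecutively, in list order. In particular, every block is contiguous in every pass.

An entry of $Z_a$ with source $h$ is either $Uh$ or a sample from some $\mu_{a',h}$ with $a'\ge a$, and which case occurs is independent of $U$. Since $UP_{a,h}$ is a function of $UP_{a',h}$, the tower property gives, for $a\ge1$:

$$\text{each entry of }Z_a\text{ with source }h\text{ has conditional law }\mu_{a,h}\text{ given }UP_{a,h}. \tag{3}$$

**Part (a).** The inclusion holds by construction. The recursion $T_{a-1}=T_aM_a$ gives $T_0\le C\,2^{3^pcd'}$, with $C$ independent of $d'$.

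Given $U$, each vector $g$ in (2) satisfies

$$\Pr\big(|\langle g,v\rangle|>\varepsilon/3\big)\le2e^{-(d'-d)\varepsilon^2/18}\qquad\text{whenever }\|v\|\le1 .$$

Choose $c$ small and $d'$ large. Then $T_0\le2^{d'}$. By a union bound, with probability at least $1-\eta$, each $g$ has inner product at most $\varepsilon/3$ in absolute value with every other $g$, every $Uh$ and every $UP_{a,h}h$. On this event, match the sampled entries to shadow examples with the same $(a,h)$ and distinct indices $i$, and match $Uh$ to $h$. This preserves norms and changes all other inner products by at most $\varepsilon$.

**Part (b).** Let $s\le2^{cd'}$ be the memory of $\mathcal A$. For $0\le a\le p$, define a *level-$a$ protocol* as follows.

- There is one player for each entry of $Z_a$. Each player knows that entry, has private coins, and remembers everything it has seen.
- The *public data* consist of $U\Pi_a$ and coins $\omega$ independent of $(U,Z_a)$.
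- The rounds are numbered $a+1,\dots,p$. In each round, the players speak in the order of the corresponding pass, and each sends $s$ bits to the next speaker.
- The output is a function of the public data and the last message, if there is one.

The algorithm $\mathcal A$ is a level-$0$ protocol. We will convert any level-$(a-1)$ protocol into a level-$a$ protocol, in a way that does not depend on $G$. The conversion will change the joint law of $U$ and the output by at most $T_a\sqrt{s/M_a}\le\eta/(2p)$. A level-$p$ protocol has no rounds, so its joint law does not depend on $G$. Part (b) then follows from the triangle inequality.

First merge the players of each block into one player. Number the merged players $t=1,\dots,T_a$ in their speaking order for round $a$. Player $t$ holds a block $B_t$, built from an entry $z_t$ of $Z_a$ with source $h_t$, and private coins $R_t$. Put $\theta_t:=UP_{a,h_t}$. By the nesting of the projections, $\theta_t$ determines $\theta_1,\dots,\theta_{t-1}$ and $U\Pi_{a-1}$. The message of player $t$ in round $a$ can therefore be written as

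$$\sigma_t=f_t(\xi_t,B_t,R_t),\qquad\text{where }\xi_t:=(\omega,\theta_t,\sigma_{t-1})$$

and $\sigma_0$ is constant.

For a fixed value $\xi$ of $\xi_t$, consider the following reference experiment. Draw a block $B$ of $M_a$ independent samples from $\mu_{a,h_t}$, private coins $R$, and a uniform position $J$. Set $z:=B(J)$ and $\sigma:=f_t(\xi,B,R)$. Given $z$, the block $B$ is distributed exactly as a block built from $z$. Let $q_t(\cdot\mid\xi)$ be the law of $\sigma$, and let $q_t(\cdot\mid\xi,z)$ be its law given $z$. The entries of $B$ are independent, and $J$ is independent of $(B,\sigma)$. So the mutual information satisfies

$$I(\sigma;z)\le\frac1{M_a}\sum_iI(\sigma;B(i))\le\frac{I(\sigma;B)}{M_a}\le\frac{s\ln2}{M_a}.$$

By Pinsker's and Jensen's inequalities,

$$\mathbb E_{z\sim\mu_{a,h_t}}\big\|q_t(\cdot\mid\xi,z)-q_t(\cdot\mid\xi)\big\|_{\rm TV}\le\sqrt{s/M_a}. \tag{4}$$

The new protocol draws $\sigma_1,\dots,\sigma_{T_a}$ successively from the laws $q_t(\cdot\mid\xi_t)$. This needs only fresh public coins and $U\Pi_a$, so all these messages are public. Player $t$, who now holds just $z_t$, privately samples $(B_t,R_t)$ from the reference experiment conditioned on $z=z_t$ and $\sigma=\sigma_t$. If $q_t(\sigma_t\mid\xi_t,z_t)=0$, it chooses them arbitrarily. The players then run the remaining rounds as before.

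Given $(U,Z_a,\omega)$, the old protocol can be generated in the same way, with $q_t(\cdot\mid\xi_t,z_t)$ in place of $q_t(\cdot\mid\xi_t)$. Couple the two message sequences optimally, one step at a time. The probability that they first differ at step $t$ is at most

$$\mathbb E\big\|q_t(\cdot\mid\xi_t,z_t)-q_t(\cdot\mid\xi_t)\big\|_{\rm TV},$$

where the expectation is taken in the *new* protocol. There, $\sigma_{t-1}$ depends only on $\theta_1,\dots,\theta_{t-1}$ and on coins independent of $(U,Z_a)$. By (3), the law of $z_t$ given $\xi_t$ is thus $\mu_{a,h_t}$, and (4) applies. If no message differs, the rest of the two executions can be coupled to agree. Summing over $t$ proves the claimed bound. $\square$

Combining the two lemmas gives our main result.

**Theorem 4.1 (Simulation).** *Fix $p$, $k$ and $\varepsilon\in(0,1)$, and run Algorithm 1 with $m\ge100k^4/\varepsilon^2$. Let $\mathcal A$ be any randomized $p$-pass algorithm with subexponential memory. Let $\Omega$ be any finite set of examples in any $\mathbb B^d$, and let $\eta\in(0,1)$.*

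*There is a randomized decoder that maps the summary to a pair $(U,o)$, where $U$ is a linear isometry from $\mathbb R^d$ into some $\mathbb R^{d'}$, with the following property. For every input $X\subseteq\Omega$, the law of $(U,o)$ is within total variation distance $\eta$ of the law of $(U,\mathcal A(Y))$. Here $Y$ is a random input, independent of the coins of $\mathcal A$, such that with probability at least $1-\eta$,*

$$UX\subseteq Y\preceq_{k,\varepsilon}X .$$

*Proof of Theorem 4.1.* The decoder forms the template $H$ of all compatible examples in $\Omega$. It applies Lemma 4.2 with accuracy $\varepsilon/2$, in a large dimension $d'$ in which $\mathcal A$ uses at most $2^{cd'}$ bits. It returns $(U,\mathcal A(Y_\varnothing))$. Since $X\subseteq H$, we may take $Y:=Y_X$. Lemma 4.2(b) gives the bound on total variation. Lemmas 4.2(a) and 4.1 give, with probability at least $1-\eta$,

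$$UX\subseteq Y\preceq_{k,\varepsilon/2}X\cup H^\circ\preceq_{k,\varepsilon/2}X.\qquad\square$$

The set $\Omega$ only expresses that inputs have finite precision. The number of stored examples depends on none of $\Omega$, $d$, $\eta$ and $\mathcal A$.

To apply the theorem to learning, call a task *restrictable* if an answer $o$ and an isometry $U$ determine a new answer that is correct for $X$ whenever $o$ is correct for a superset of $UX$. Finding a classifier $(w,b)$ with a prescribed positive margin is restrictable, through $(w,b)\mapsto(U^\top w,b)$. So is finding an arbitrary function that labels all examples correctly, or $q$ balls of a prescribed radius that cover them.

**Corollary 4.1.** *Let $Q$ be local, and let $\alpha<\alpha'$. Suppose that a $p$-pass algorithm with subexponential memory solves a restrictable task with probability at least $\pi$ on every input with $Q\le\alpha'$. Then, for every finite $\Omega$ and every $\eta>0$, Algorithm 1 followed by a decoder solves it with probability at least $\pi-2\eta$ on every input $X\subseteq\Omega$ with $Q(X)\le\alpha$. The bound on the number of stored examples depends only on $Q$, $\alpha'-\alpha$ and $p$.*

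*Proof of Corollary 4.1.* Choose $k$ and $\varepsilon$ so that $Y\preceq_{k,\varepsilon}X$ implies $Q(Y)\le Q(X)+\alpha'-\alpha$. Apply Theorem 4.1 and restrict the answer $o$ along $U$. $\square$

For decision problems, we can dispense with randomness and say which problems are solvable. We first record a version of the algorithm that uses $O(d)$ bits.

**Lemma 4.3.** *For all $p$, $k$ and $\varepsilon\in(0,1)$, there is a deterministic $p$-pass algorithm with $O(d)$ bits whose final state determines a $p$-template $H$ with two properties. Each example of the input $X$ is within distance $\varepsilon/4$ of an example of $H$ with the same label, and*

$$X\preceq_{k,\varepsilon}H,\qquad H^\circ\preceq_{k,\varepsilon}X .$$

*Proof of Lemma 4.3.* Round each example to a labeled $(\varepsilon/4)$-net $\Omega$ of $\mathbb B^d$, which has $2^{O(d)}$ elements. Rounding changes inner products by at most $\varepsilon/2$. Run Algorithm 1 on the rounded examples with $m\ge100k^4/\varepsilon^2$, and let $H$ consist of the compatible elements of $\Omega$. Then $H$ contains the rounded input. Lemma 4.1 gives the claim about $H^\circ$, and Lemma 3.1 bounds the memory. $\square$

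Given local quantities $Q$ and $Q'$, the *$(\alpha,\beta)$-gap problem* asks us to accept if $Q(X)\le\alpha$ and to reject if $Q'(X)\ge\beta$. Define

$$\Psi_p(\alpha):=\sup\{Q'(H):\ H\text{ is a }p\text{-template with }Q(H^\circ)\le\alpha\}. \tag{5}$$

**Theorem 4.2 (Dichotomy).** *Let $Q$ and $Q'$ be local, and let $p\ge1$.*

*(i) If $\beta>\Psi_p(\alpha')$ for some $\alpha'>\alpha$, then a deterministic $p$-pass algorithm solves the $(\alpha,\beta)$-gap problem with $O(d)$ bits.*

*(ii) If some $p$-template satisfies $Q(H^\circ)<\alpha$ and $Q'(H)\ge\beta$, then every $p$-pass algorithm that solves it with probability $2/3$ needs $2^{\Omega(d)}$ bits. This holds in particular if $\beta<\Psi_p(\alpha')$ for some $\alpha'<\alpha$.*

Since $\Psi_p$ is nondecreasing, any pair left undecided satisfies $\Psi_p(\alpha-)\le\beta\le\Psi_p(\alpha+)$. These pairs form the boundary curve.

*Proof of Theorem 4.2.* For (i), fix a positive $\eta<\min\{\alpha'-\alpha,\ \beta-\Psi_p(\alpha')\}$. By locality and Lemma 4.3, we can compute a template with $Q(H^\circ)\le Q(X)+\eta$ and $Q'(X)\le Q'(H)+\eta$. Accept exactly when $Q'(H)\le\Psi_p(\alpha')$. If $Q(X)\le\alpha$, then (5) shows that we accept. If we accept, then $Q'(X)<\beta$.

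For (ii), apply Lemma 4.2 with $\eta=1/20$ and with $\varepsilon$ small. By locality, $Q(Y_\varnothing)\le\alpha$ with probability at least $19/20$. On the other hand, $Q'(Y_H)\ge Q'(H)\ge\beta$ always. A correct algorithm thus accepts $Y_\varnothing$ with probability at least $19/30$, and it accepts $Y_H$ with probability at most $1/3$. By Lemma 4.2(b), it uses more than $2^{cd'}$ bits in every large dimension $d'$. $\square$

## 5 Explicit thresholds and theoretical comparisons

By Section 4, an inequality that holds for all templates yields a streaming algorithm, and a single template yields a memory lower bound. We now carry out both steps for the maximum margin.

### 5.1 The number of passes needed to separate the data

**Lemma 5.1.** *Every $p$-template $H$ containing both labels satisfies*

$$\gamma(H)\ge\gamma(H^\circ)-\frac{D(H^\circ)}{\sqrt2\,(2p-1)} .$$

*Proof of Lemma 5.1.* We may assume that $\gamma(H^\circ)>0$. Let $(w,b)$ be a maximum margin classifier for $H^\circ$, with $\|w\|=1$. Since $\langle w,g_{a,h,i}\rangle\to0$ as $i\to\infty$,

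$$y(h)\big(\langle w,P_{a,h}h\rangle+b\big)\ge\gamma(H^\circ)\qquad\text{for all }a,h. \tag{6}$$

This remains true when we replace $w$ by its projection onto $\mathbb R^d$. Two shadow examples arising from $(1,h)$ are at distance $\sqrt2\,\|P_{1,h}^\perp h\|$, so $\|P_{1,h}^\perp h\|\le D(H^\circ)/\sqrt2$.

Consider the averages of projections

$$A:=\frac{2\Pi_1+\dots+2\Pi_{p-1}+\Pi_p}{2p-1},\qquad A_h:=\frac{P_{1,h}+2P_{2,h}+\dots+2P_{p,h}}{2p-1}.$$

Their difference satisfies

$$(2p-1)(A-A_h)=\sum_{a=1}^p(\Pi_a-P_{a,h})-\sum_{a=2}^p(P_{a,h}-\Pi_{a-1}).$$

The projections $P_{1,h},\Pi_1,P_{2,h},\Pi_2,\dots$ increase. So the right side is a signed sum of mutually orthogonal projections, all of which vanish on $\operatorname{ran}P_{1,h}$. It follows that

$$\|(A-A_h)h\|\le\frac{\|P_{1,h}^\perp h\|}{2p-1}\le\frac{D(H^\circ)}{\sqrt2\,(2p-1)} .$$

Averaging (6) gives $y(h)(\langle w,A_hh\rangle+b)\ge\gamma(H^\circ)$. Since $A$ is symmetric and $\|Aw\|\le1$, the classifier $(Aw,b)$ proves the claim. $\square$

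The following template nearly attains this bound.

**Example 5.1.** Fix $q\in\{p,p+1\}$. Let $h:=q^{-1/2}(1,\dots,1)\in\mathbb R^q$, and let $C_j$ be the projection onto the first $j$ coordinates. The template $H$ consists of $h$ with both labels. In pass $a$, the copy labeled $(-1)^{a-1}$ receives the projection $C_{a-1}$, and the other copy receives $C_a$.

The shadow consists of unit vectors centered at the points $C_jh$, for $0\le j\le p$, with labels $(-1)^j$. All inner products among these vectors and $h$ are nonnegative, so all their distances are at most $\sqrt2$.

Take $w_i:=(-1)^iq^{-1/2}$ and $b:=1/(2q)$. Then $\|w\|=1$ and

$$\langle w,C_jh\rangle+b=\frac{(-1)^j}{2q},\qquad0\le j\le q .$$

For $q=p$, this shows that $D(H^\circ)/\gamma(H^\circ)\le\sqrt8\,p$, although $H$ is not separable.

For $q=p+1$, let $G$ consist of either one of the two copies of $h=C_qh$. If its label is $(-1)^q$, the same classifier has margin $1/(2q)$ on $G\cup H^\circ$. For the other label, we get at least this margin by setting the last coordinate of $w$ to zero. In both cases, $G\cup H^\circ$ has ratio $D/\gamma\le\sqrt8\,(p+1)$.

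**Theorem 5.1.** *Fix $p\ge1$, and consider inputs containing both labels.*

*(i) For every $\eta>0$, a deterministic $p$-pass algorithm with $O(d)$ bits returns $(w,b)$ with $\|w\|\le1$ and*

$$y(x)\big(\langle w,x\rangle+b\big)\ge\gamma(X)-\frac{D(X)}{\sqrt2\,(2p-1)}-\eta\qquad\text{for all }x\in X .$$

*(ii) If $r>\sqrt8\,p$, then distinguishing inputs with $D/\gamma\le r$ from nonseparable inputs in $p$ passes, with probability $2/3$, requires $2^{\Omega(d)}$ bits.*

*(iii) If $r>\sqrt8\,(p+1)$, then returning in $p$ passes a classifier that labels all examples correctly with probability $2/3$ requires $2^{\Omega(d)}$ bits. This holds even under the promise $D/\gamma\le r$, and even if the classifier may be nonlinear.*

*Proof of Theorem 5.1.* For (i), use Lemmas 2.1 and 4.3 to obtain a template with $\gamma(H^\circ)\ge\gamma(X)-\eta/3$ and $D(H^\circ)\le D(X)+\eta/3$, such that every input example is within $\eta/3$ of an example of $H$ with the same label. Return the maximum margin classifier of $H$, or $(0,0)$ if $H$ is not separable. Lemma 5.1 gives the bound.

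For (ii) and (iii), apply Lemma 4.2 to Example 5.1, with $\eta=1/20$ and with $\varepsilon$ small.

For (ii), take $q=p$. By Lemma 2.1, the input $Y_\varnothing$ has $D/\gamma\le r$ with probability at least $19/20$, while $Y_H$ is never separable. We conclude as in Theorem 4.2(ii).

For (iii), take $q=p+1$, and let $G_+$ and $G_-$ be the two singletons in $H$. Each of $Y_{G_+}$ and $Y_{G_-}$ satisfies the promise with probability at least $19/20$. The returned classifier therefore labels $Uh$ positive with probability at least $19/30$ on $Y_{G_+}$, and with probability at most $11/30$ on $Y_{G_-}$. With at most $2^{cd'}$ bits, Lemma 4.2(b) forces these probabilities to differ by at most $1/10$, a contradiction. $\square$

**Remark 5.1 (Translation and scale invariance).** Part (i) does not need prior knowledge of a ball containing the data. Let $x_1$ be the first example, and let $\Delta$ be the largest distance from $x_1$ seen so far. For each power of two $\lambda$, run a copy of the algorithm on the vectors $(x-x_1)/\lambda$, rounding vectors of norm at most $\varepsilon/4$ to zero.

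Drop a copy once $\lambda<\Delta$. All copies with $\lambda\ge4\Delta/\varepsilon$ have seen only zero vectors, so they share one state. Hence only $O(\log(1/\varepsilon))$ states need to be kept, together with $x_1$ and $\Delta$.

At the end, use the smallest surviving $\lambda$. Since $\Delta\le2D+2\gamma$, the additive error is at most $4\eta(D+\gamma)$. The resulting algorithm is translation invariant. For each $r<\sqrt2\,(2p-1)$ and small enough $\eta$, it separates every input with $D/\gamma\le r$.

Let $p_*(r)$ be the least number of passes with which an algorithm with subexponential memory can separate every input with $D/\gamma\le r$. Theorem 5.1 and Remark 5.1 give

$$\frac r{\sqrt8}-1\ \le\ p_*(r)\ \le\ \frac r{\sqrt8}+\frac32 . \tag{7}$$

### 5.2 The exact one-pass curve without bias

We next compute a boundary curve exactly. The problem is to test or certify the margin, with no promise that the input is separable. For $0\le\beta<1$, define

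$$\Gamma(\beta):=\Big(1+\frac{1-\beta}{1+\beta}\,e^{2/(1+\beta)}\Big)^{-1/2}.$$

**Theorem 5.2.** *Let $0\le\beta<\alpha\le1$, and consider distinguishing $\gamma_0(X)\ge\alpha$ from $\gamma_0(X)\le\beta$ in one pass.*

*(i) If $\alpha>\Gamma(\beta)$, choose $\rho<1$ with $\rho\alpha>\Gamma(\beta)$. A deterministic algorithm solves the problem while keeping at most $(1-\rho)^{-2}\alpha^{-2}$ examples. Whenever it accepts, it can return a classifier with margin greater than $\beta$ on $X$.*

*(ii) If $\alpha<\Gamma(\beta)$, then success probability $2/3$ requires $2^{\Omega(d)}$ bits.*

*Proof of Theorem 5.2.* Put

$$f(t):=\beta+\sqrt{(1-\beta^2)(t-1)},\qquad t_0:=\frac2{1+\beta}.$$

Let $F(t):=t/t_0$ on $[0,t_0]$, and let $F:=f$ beyond $t_0$. The linear piece is tangent to $f$ at $t_0$. So $F$ is increasing and concave, and $F\ge f$ on $[1,\infty)$. For $\tau\ge t_0$,

$$\int_0^\tau F'(t)^2\,dt=\frac{1+\beta}2+\frac{1-\beta^2}4\ln\frac{\tau-1}{t_0-1}. \tag{8}$$

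This equals one exactly at $\tau_\beta:=\Gamma(\beta)^{-2}$. The inequality $(1-x)e^x\le1$ at $x=1/(1+\beta)$ gives $\beta^2\tau_\beta\le1$.

For a vector $w$ with $\|w\|^2=t>1$, define the cap $K(w):=\{z:\|z\|\le1,\ \langle w,z\rangle\ge1\}$. We need two facts about caps.

First, suppose that $\beta^2t\le1$, $\|u\|\le1$ and $\langle u,w\rangle\ge f(t)$. Set $\lambda:=\sqrt{(1-\beta^2)/(t-1)}\ge\beta$. Then $\|u-\lambda w\|^2\le1-2\lambda f(t)+\lambda^2t=(\lambda-\beta)^2$. Hence $\langle u,z\rangle\ge\lambda-(\lambda-\beta)=\beta$ on $K(w)$.

Second, suppose that the dimension is at least two and that a unit vector $u$ satisfies $\langle u,z\rangle\ge\beta$ on $K(w)$. Then the angle between $u$ and $w$ is at most $\arccos\beta-\arccos t^{-1/2}$. Taking cosines gives $\langle u,w\rangle\ge f(t)$.

**Part (i).** By continuity we may increase $\beta$ slightly, so it suffices to obtain margin at least $\beta$. We use the naïve algorithm of [13], without bias and with aggressiveness $\rho$. Start with $w=0$. When $z=y(x)x$ satisfies $\langle w,z\rangle<\rho$, store $z$, and replace $w$ by the shortest vector that has inner product at least one with every stored vector. Reject if there is no such vector or if its norm exceeds $1/\alpha$. Otherwise accept at the end. An input with $\gamma_0\ge\alpha$ is never rejected.

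The feasible sets are nested, so the successive solutions satisfy $\langle w_l,w_j\rangle\ge\|w_j\|^2$ for $j\le l$. Therefore

$$\|w_{j+1}\|^2-\|w_j\|^2\ge\|w_{j+1}-w_j\|^2\ge(1-\rho)^2,$$

which bounds the storage.

Suppose the algorithm accepts. Every signed example lies in some cap $K(\bar w_j)$, where $\bar w_j:=w_j/\rho$ and $t_j:=\|\bar w_j\|^2\in(1,\tau_\beta]$ for $j\ge1$. Given weights $\lambda_j\ge0$, put $\Lambda(t):=\sum_{j:t_j\ge t}\lambda_j$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_j\lambda_jF(t_j)=\int_0^{\tau_\beta}F'\Lambda\le\Big(\sum_{j,l}\lambda_j\lambda_l\min\{t_j,t_l\}\Big)^{1/2}\le\Big\|\sum_j\lambda_j\bar w_j\Big\| .$$

The minimax theorem now gives $u$ with $\|u\|\le1$ and $\langle u,\bar w_j\rangle\ge F(t_j)$ for all $j$. Such a vector is found by one convex quadratic program. By the first fact, it has margin at least $\beta$ on $X$.

**Part (ii).** Fix $\tau$ with $\tau_\beta<\tau<\alpha^{-2}$. In $L^2[0,\tau]$, let $w_t$ be the indicator of $[0,t]$. The function $F'$ is positive, nonincreasing and constant on $[0,t_0]$. So $F'=\int w_t\,d\nu(t)$ for a positive measure $\nu$ on $[t_0,\tau]$. If $\langle u,w_t\rangle\ge f(t)$ throughout that interval, then

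$$\langle u,F'\rangle\ge\int F\,d\nu=\|F'\|^2,$$

and (8) forces $\|u\|>1$.

By weak compactness, finitely many of these constraints already exclude the unit ball. Let their indices be $t_1<\dots<t_q$, enlarged if necessary so that $q\ge2$ and $t_q=\tau$. Work in the span of the $w_{t_i}$. By the second fact, no unit vector has inner product at least $\beta$ with every point of $\bigcup_iK(w_{t_i})$. So the convex hull of this union, which is compact, contains a point of norm at most $\beta$. Some finite subset $H$ of the union, labeled positive, therefore has $\gamma_0(H)\le\beta$.

For each $h\in H$, choose $i$ with $h\in K(w_{t_i})$, and let $P_{1,h}$ project onto $\operatorname{span}(w_{t_1},\dots,w_{t_i})$. Then $\langle w_\tau,P_{1,h}h\rangle=\langle w_{t_i},h\rangle\ge1$, so $\gamma_0(H^\circ)\ge\tau^{-1/2}>\alpha$. Theorem 4.2(ii), with $Q=Q'=-\gamma_0$, completes the proof. $\square$

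### 5.3 Comparison of theoretical guarantees

Table 1 compares (7) with the pass bounds that follow from earlier methods for large $r$. The bound for [13] comes from repeating passes until no update occurs. The bound for [21] applies after centering the data and adding a bias coordinate.

| Method | Passes to separate $T$ examples |
|---|---|
| Dual certificates [13] | $O(r^2\log r)$ |
| Gilbert's algorithm [10] | $O(r^2)$ |
| Smooth perceptron [21] | $O(r\sqrt{\log T})$ |
| Algorithm 1, with memory linear in $d$ | at most $r/\sqrt8+3/2$ |
| Any algorithm with subexponential memory | at least $r/\sqrt8-1$ |

*Table 1: Worst-case pass bounds for inputs with $D/\gamma\le r$.*

The dataset in [13] has $r=220.43$, for which (7) gives between 77 and 79 passes. On that dataset, the dual-certificate method recovers 84% of the margin in one pass. By Theorem 5.1, no worst-case guarantee in terms of $r$ alone can account for this, for any algorithm with subexponential memory.

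In Theorem 5.2, the choice $\beta=0$ gives the threshold $(1+e^2)^{-1/2}$ for testing separability in one pass. At the other end, $\arccos\beta/\arccos\Gamma(\beta)\to2/\sqrt e$ as $\beta\to1$. This is the enclosing-ball constant of [11], as one expects because small spherical caps are nearly Euclidean balls. Theorem 5.2 is thus a spherical counterpart of that result, and it answers the question in [16] about streams on a sphere.

Three matters remain open. First, our multi-pass lower bounds use the freedom to reorder the data. If every pass must use the same order, Lemma 4.2 still applies to templates whose passes order $H$ in the same way. Taking $q=2p$ in Example 5.1, with projections $C_{2a-2}$ and $C_{2a-1}$ for the positive and negative copies, then gives a lower bound of $r/(2\sqrt8)$ passes. We have not proved a dichotomy for that model when $p\ge2$. Second, we do not know how far the bound $N(m,p)$ can be reduced, and we claim no efficiency for the general decoder. Third, our proofs are specific to the Euclidean norm, whereas [13] treats a broad family of norms.
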